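# Distinguishing Random Eigenstates of Two-Dimensional Conformal Field Theories with Rational Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Page theorem directly on the local von Neumann algebras of a two-dimensional conformal field theory, with no cutoff and no tensor factorization. We assume a diffeomorphism covariant net whose energy levels are finitely degenerate, are rational with bounded denominator, and have Cardy growth. This includes rational theories and the standard irrational chiral ones. We compare two Haar random eigenvectors, from a level of large entropy $S$, on an interval covering a fraction $f\neq1/2$ of space. For $f<1/2$ they obey subsystem eigenstate thermalization with high probability, and their relative entropy is $\exp[-(1-2\sqrt{f(1-f)}+o(1))S]$. This decay is slower than previously predicted. For $f>1/2$ they are almost perfectly distinguishable. Their relative entropy, which is infinite in random matrix models, is then finite and of exact order $S^2$. The proofs rest on a count of the local operators that act below a given local energy, and on a Reeh–Schlieder theorem with polynomial cost.

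## 1 Introduction and summary of results

Much of our understanding of thermalization and of black hole evaporation rests on one property of random vectors. Two of them look alike on less than half of a system, and can be told apart on more than half [2, 3]. Kudler-Flam, Narovlansky and Ryu [1] made this quantitative for the relative entropy, the fidelities and the trace distance, and applied their formulas to black holes and chaotic eigenstates. For a subsystem fraction $f<1/2$ and total entropy $S$, their eigenstate calculation gives a relative entropy $e^{-(1-2f)S}$ and a trace distance at most $e^{-(1/2-f)S}$. For $f>1/2$ the reduced density matrices lose rank, and the relative entropy is infinite.

The first open question in [1] is whether any of this holds in quantum field theory. Local algebras are of type III, so a region has no Hilbert space whose dimension could be compared with that of its complement. By the Reeh–Schlieder theorem there is also no loss of rank. It is therefore unclear where the transition lies, at what rates it is approached, and what becomes of the divergence.

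We answer these questions for a class of two-dimensional conformal field theories, defined by the assumptions (N1)–(N3) and (C) of Section 2.2. Beyond the usual axioms, we need a spectrum in $q^{-1}\mathbb Z$ for some integer $q$, finite degeneracies, and Cardy growth (C).

Let $V_N$ be the eigenspace of energy $N$, let $S=\log\dim V_N$, and let $\omega_N$ be the microcanonical state on $V_N$. Cardy growth says that $S^2$ is asymptotically proportional to $N$. We write $T$, $F$ and $D$ for the trace distance, Uhlmann fidelity and Araki relative entropy on a local algebra, and put $\omega_{\psi,\phi}=\langle\psi,\cdot\,\phi\rangle$ and $\omega_\psi=\omega_{\psi,\psi}$. Define

$$
\gamma(f)=1-2\sqrt{f(1-f)},\qquad 
\kappa(f)=\begin{cases}1-\tfrac12\sqrt{1+8f},&0<f\le \tfrac14,\\ \gamma(f),&\tfrac14\le f<\tfrac12 .\end{cases}
$$

**Theorem 1.** *Assume (N1)–(N3) and (C). Let $A$ be an interval of length $2\pi f$, and let $\psi,\phi$ be independent Haar random unit vectors in $V_N$. The following hold on the algebra of $A$, with probability tending to one as $N\to\infty$ through the spectrum.*

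*(a) If $0<f<1/2$, then $D(\psi\|\phi)$ and $1-F(\psi\|\phi)$ are both $e^{-(\gamma(f)+o(1))S}$, and*

$$
e^{-(\gamma(f)+o(1))S}\le T(\psi\|\phi)\le e^{-(\kappa(f)-o(1))S}.
$$

*The last upper bound also holds for $\|\omega_\psi-\omega_N\|$ and $\|\omega_{\psi,\phi}\|$.*

*(b) If $1/2<f<1$, then $1-T\le\sqrt F\le e^{-(\kappa(1-f)-o(1))S}$, and*

$$
c\,S^2\le D(\psi\|\phi)\le C\,S^2 ,
$$

*where $c,C>0$ depend only on the theory and on $f$.*

The transition is thus at one half, and the exponents do not depend on the theory. They differ from those of [1]. Indeed $\gamma(f)<1-2f$ for every $f\in(0,1/2)$, and $\gamma(f)<1/2-f$ for $1/10<f<1/2$. The difference comes from rare fluctuations that place most of the energy inside $A$.

The upper bound on $D$ needs neither randomness nor Cardy growth.

**Theorem 2.** *Assume (N1)–(N3), and let $A$ be an interval with algebra $\mathcal M(A)$. There are $C,\vartheta>0$ such that, for all $N,R\ge1$ and all unit eigenvectors $\psi,\phi$ of energy at most $N$,*

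$$
\min\{\|y\phi-\psi\|:\ y\in\mathcal M(A),\ \|y\|\le R\}\le e^{CN}R^{-\vartheta},\tag{1.1}
$$

$$
D(\psi\|\phi)\le CN\big(1-\sqrt{F(\psi\|\phi)}\big)+e^{-N}.\tag{1.2}
$$

Subsystem eigenstate thermalization was formulated in [4]. In conformal field theory it has been derived from a hypothesis on local operators [5] and tested in short-interval expansions [6]. The special role of the energy at which two subsystems have equal entropy is known from the ansatz for chaotic eigenstates [7]. On the algebraic side, there are typicality bounds and descriptions of the Page transition for type II factors [8, 9], and decoupling theorems with von Neumann algebraic systems [10]. The type III Page theorem is posed as open in [8]. Upper bounds on the relative entropy between the vacuum and certain excited or localized states appear in [11, 12].

Our operator count is a phase space bound in the tradition of [13, 14], with the dependence on the length of the interval made precise enough to locate the transition. Our main external input is the work of Henriques and Tener on the Segal–Neretin semigroup of annuli [15, 16, 17].

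In Section 2, we review the distinguishability measures, state our assumptions, and introduce the annulus operators.

In Section 3, we count the operators of an interval at bounded local energy. This count replaces the dimension of a subsystem.

In Section 4, we determine how the energy of an eigenstate fluctuates between an interval and its complement.

In Section 5, we combine these results to estimate the trace distance and fidelity. We deduce subsystem eigenstate thermalization for every member of a random eigenbasis.

In Section 6, we prove Theorem 2 and find the relative entropy on both sides of the transition. Routine facts about annuli are checked in Appendix A.

## 2 Distinguishability measures in the continuum

### 2.1 Review of distinguishability measures

Let $\mathcal M$ be a von Neumann algebra on $\mathcal H$, with commutant $\mathcal M'$, and let $\psi,\phi$ be unit vectors. Everything in this subsection is standard.

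**Trace distance.** We set $T=\frac12\|\omega_\psi-\omega_\phi\|$, using the norm of functionals on $\mathcal M$.

**Uhlmann fidelity.** We use two expressions for it [18]:

$$
\sqrt F=\max_{y\in\mathcal M',\,\|y\|\le1}|\langle\psi,y\phi\rangle|=\inf_{\{e_i\}}\sum_i\sqrt{\omega_\psi(e_i)\,\omega_\phi(e_i)} .\tag{2.1}
$$

The infimum is over finite partitions of the identity into projections of $\mathcal M$, and it defines $F$ for any two normal states. The function $(1-\sqrt F)^{1/2}$ is a metric, and $1-\sqrt F\le T$.

**Relative entropy.** Let $\psi,\phi$ be cyclic and separating. Let $\Delta$ be the relative modular operator, so that $\|\Delta^{1/2}x\psi\|=\|x^*\phi\|$ for $x\in\mathcal M$. Then $D=-\langle\psi,\log\Delta\,\psi\rangle$, and $D\ge-\log F$ [19].

The space $\mathcal M'\phi$ is a core for $\Delta^{-1/2}$, and $\|\Delta^{-1/2}y\phi\|=\|y^*\psi\|$. Completing the square, as in Kosaki's formula, gives

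$$
K(t):=\Big\langle\psi,\frac{t}{t+\Delta}\psi\Big\rangle=\inf_{y\in\mathcal M'}\Big(\|\psi-y\phi\|^2+t\|y^*\psi\|^2\Big),\tag{2.2}
$$

$$
D=\int_0^\infty\Big(K(t)-\frac t{1+t}\Big)\frac{dt}t .\tag{2.3}
$$

The integrand is nonnegative by Jensen's inequality.

### 2.2 Conformal field theories

Let $\mathcal H$ carry a unitary positive energy representation of the Virasoro algebra, with Hamiltonian $L_0$. We write $V_n$ for its eigenspaces, $P_n$ for their projections, and $d_n=\dim V_n$. For a smooth $2\pi$-periodic function $h$ with mean $\langle h\rangle$, put $L(h)=\sum_n\hat h_nL_n$.

For real $h$, the operator $L(h)$ is essentially self-adjoint on finite energy vectors, and

$$
\|L_nP_N\|\le C(1+|n|)^{3/2}(1+N).\tag{2.4}
$$

The lifts $g:\mathbb R\to\mathbb R$ of circle diffeomorphisms act by projective unitaries $U(g)$, with $U(g)L(h)U(g)^*=L((g'h)\circ g^{-1})+\text{const}$. The constant vanishes for Möbius maps [20]. If $h\ge0$, then $L(h)$ is bounded below [21].

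An *interval* is a nonempty open interval in $\mathbb R$ of length less than $2\pi$. Our assumptions are the following.

- **(N1)** The spectrum of $L_0$ lies in $q^{-1}\mathbb Z$ for an integer $q\geq 1$, each $d_n$ is finite, and $V_0=\mathbb C\Omega$.
- **(N2)** Each interval $I$ has a von Neumann algebra $\mathcal M(I)$, increasing in $I$, with $U(g)\mathcal M(I)U(g)^*=\mathcal M(gI)$. The vector $\Omega$ is cyclic and separating for it.
- **(N3)** The unitary $e^{iL(h)}$ lies in $\mathcal M(I)$ if $h$ is supported in $I+2\pi\mathbb Z$. It lies in $\mathcal M(I)'$ if $h$ vanishes near $\bar I$.
- **(C)** For some $a_0>0$, we have $\log d_N\sim a_0\sqrt N$ as $N\to\infty$ through the spectrum.

Every chiral conformal net with finite degeneracies satisfies (N1)–(N3) with $q=1$. Condition (C) holds for the current, Virasoro, loop group and lattice nets, among others.

Non-chiral theories on the cylinder are included as follows. Take $L_n$ to be the sum of the left and right Virasoro generators, and take $\mathcal M(I)$ to be the algebra of the causal diamond $\{t+x\in I,\ t-x\in I\}$. The base of this diamond is a spatial interval of length $|I|$. Rational theories, such as the minimal and Wess–Zumino–Witten models, then satisfy all four assumptions.

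The algebras $\mathcal M^c((b,a+2\pi)):=\mathcal M((a,b))'$ again satisfy (N2) and (N3). Every result below therefore applies to commutants as well.

### 2.3 The semigroup of annuli

A *disc* $\mathsf D$ is a closed Jordan domain with a smooth positive boundary parametrization $\varphi_{\mathsf D}$. Two nested discs $\mathsf E\subset\mathsf D$ bound an annulus $\mathsf D/\mathsf E$, whose boundary curves may touch. Discs and annuli can be glued by conformal welding [15].

A *lift* of an annulus is a homotopy class of paths from $\varphi_{\mathsf E}(0)$ to $\varphi_{\mathsf D}(0)$. It determines which paths join a parameter $\theta\in\mathbb R$ on the inner boundary to a parameter $\theta'\in\mathbb R$ on the outer boundary.

To a disc we attach the vector $\xi_{\mathsf D}=U(g)\Omega$, where $\varphi_{\mathsf D}\circ g$ is the boundary value of a Riemann map. This vector is cyclic and separating for each $\mathcal M(I)$. The symbol $\propto$ means equality up to a nonzero scalar.

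- **(A1)** [15, Theorem 1.2; 16, Theorem A] Each lifted annulus $\Sigma$ defines a bounded operator $\pi(\Sigma)$, up to a nonzero scalar, and welding corresponds to multiplication. Each annulus is swept out, from the inside, by a smooth family of curves $\varphi_t$. The operator $\pi(\Sigma)$ is the time-ordered exponential of $L(-i\partial_t\varphi_t/\partial_\theta\varphi_t)$. A change of lift multiplies it by a power of $e^{2\pi iL_0}$.
- **(A2)** $\pi(\mathsf D/\mathsf E)\,\xi_{\mathsf E}\propto\xi_{\mathsf D}$.
- **(A3)** Suppose $\varphi_{\mathsf E}=\varphi_{\mathsf D}$ near a closed arc. Take the *standard lift*, in which constant paths on this arc join $\theta$ to $\theta$. Then $\pi(\mathsf D/\mathsf E)$ lies in the von Neumann algebra generated by the $e^{iL(h)}$ with $h$ vanishing near the arc.

Properties (A2) and (A3) follow from (A1); see Appendix A.

An annulus with disjoint boundary curves is conformally round. Hence $\pi(\Sigma)\propto U(g_1)e^{-mL_0}U(g_2)$, where $m$ is its modulus. By extremal length [22], in any conformal metric,

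$$
m\ge 2\pi\,\frac{(\text{distance between the boundary curves})^2}{\text{area}}.\tag{2.5}
$$

A *bump* on an interval $(a,b)$ is the periodic function equal to $\exp(-\frac{\delta}{\theta-a}-\frac{\delta}{b-\theta})$ on $(a,b)$ and zero on the rest of the circle, for some $\delta>0$. It is close to the indicator of $(a,b)$ when $\delta$ is small.

Let $h$ be a finite sum of bumps with disjoint supports. For small $|t|$, its flow continues to imaginary time and gives smooth curves $\Gamma_t(\theta)=\theta+ith(\theta)+O(t^2)$ (Appendix A). Let $\mathbb D_t$ be the disc parametrized by $e^{i\Gamma_t}$, so that $\mathbb D_0$ is the unit disc. Then

$$
\pi(\mathbb D_t/\mathbb D_{t'})\propto e^{-(t'-t)L(h)}\qquad(t<t').\tag{2.6}
$$

## 3 Counting local operators

A subsystem of entropy $S_A$ should carry $e^{2S_A}$ independent operators. In this section we prove the corresponding upper bound for a local algebra, with an error that is exponentially small in the energy.

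### 3.1 Insertions inside a lens

We say that discs $\mathsf G\subset\mathsf D$ form a *lens over* an interval $(a,b)$ if two conditions hold: their parametrizations agree outside $(a,b)+2\pi\mathbb Z$, and the two images of $(a,b)$ are disjoint. The open lens is $O=\operatorname{int}\mathsf D\setminus\mathsf G$.

The next lemma is a version of the worm-shaped insertions of [17]. Keeping track of lifts allows us to cover non-chiral theories.

**Lemma 3.** *Let $\mathsf G\subset\mathsf D$ form a lens over $(a,b)$. Let $J\supset[a,b]$ and $I$ be intervals. Let $\mathsf E\subset O$ be a disc, and fix any lift of $\mathsf D/\mathsf E$. Then there is a bounded linear map $w:\mathcal M(I)\to\mathcal M(J)$ with*

$$
\pi(\mathsf D/\mathsf E)\,y\,\xi_{\mathsf E}=w(y)\,\xi_{\mathsf G}.
$$

*The same holds if $\mathsf E$ lies in $O$ apart from one point $\varphi_{\mathsf E}(p)=\varphi_{\mathsf D}(p)$, with $p\in I\cap(a,b)$, provided the constant path there joins $p$ to $p$.*

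*Proof.* Choose a simple path through $O\setminus\mathsf E$ that joins a point of $I$ to a point of $(a,b)$ in the given lift. This is possible because the path may wind around $\mathsf E$ any number of times. In the second case, take the constant path.

Join $\mathsf E$ to $\mathsf G$ by a thin tube in $O$. Choose the tube to avoid the path and to leave $\mathsf E$ away from $\varphi_{\mathsf E}(\bar I)$. After smoothing corners, the union is a disc containing $\mathsf E$ and $\mathsf G$. We give it two parametrizations. As $\mathsf C$, it agrees with $\mathsf E$ near $\bar I$. As $\mathsf C'$, it agrees with $\mathsf G$ outside $(a,b)$. Then

$$
\pi(\mathsf D/\mathsf E)\propto\pi(\mathsf D/\mathsf C')\,U(g)\,\pi(\mathsf C/\mathsf E),
$$

where the outer factors have their standard lifts and $g$ lifts the change of parametrization. Our path lies in the lens between $\mathsf C'$ and $\mathsf D$, where paths join $(a,b)$ to $(a,b)$. Hence $g(I)\subset(a,b)$.

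By (A3) and (N3), $\pi(\mathsf C/\mathsf E)$ commutes with $y$. By (A2),

$$
U(g)\pi(\mathsf C/\mathsf E)\xi_{\mathsf E}\propto\xi_{\mathsf C'}\propto\pi(\mathsf C'/\mathsf G)\xi_{\mathsf G}.
$$

We can therefore take $w(y)$ to be a fixed multiple of

$$
\pi(\mathsf D/\mathsf C')\cdot U(g)yU(g)^*\cdot\pi(\mathsf C'/\mathsf G).
$$

All three factors lie in $\mathcal M(J)$. ∎

### 3.2 An expansion in operator norm

For a bump $h$ on $(a,b)\supset\bar I$, define $f_h=\frac1{2\pi}\int_I d\theta/h(\theta)$.

**Theorem 4.** *Assume (N1)–(N3). For each sufficiently small $t>0$, there are linear maps $\Theta_n:\mathcal M(I)\to B(\mathcal H)$, indexed by the spectrum of $L_0$, with $\sup_n\|\Theta_n\|<\infty$ and $\operatorname{rank}\Theta_n\le d_n$, such that*

$$
e^{-tL(h)}\,x\,e^{-tL(h)}=\sum_n e^{-mn}\,\Theta_n(x),\qquad m=\frac{t}{2f_h+t}.
$$

The idea is to cut along a curve around the operator, rotate, reglue, and take Fourier coefficients in the angle of rotation.

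*Proof.* Fix an interval $J\supset[a,b]$ and put $\xi=\xi_{\mathbb D_t}$.

*The geometry.* The coordinate $\zeta=\int d\theta/h$ maps the lens between $\mathbb D_t$ and $\mathbb D_{-t}$ onto the strip $|\operatorname{Im}\zeta|<t$. It maps $I$ to a real segment of length $2\pi f_h$.

Choose a very thin disc $\mathsf E\subset\mathbb D_0$ along this segment, with the same parametrization as $\mathbb D_0$ near $\bar I$. Choose a disc $\mathsf E'$ in the open strip that almost fills the $t$-neighbourhood of the segment. That neighbourhood has area $4\pi f_ht+\pi t^2$. By (2.5), we can make the modulus of $\mathsf E'/\mathsf E$ equal to $m+m_0$ with $m_0>0$.

For a suitable parametrization of $\mathsf E'$, and with $Y=\pi(\mathbb D_{-t}/\mathsf E')$, we obtain

$$
e^{-tL(h)}\,\pi(\mathbb D_0/\mathsf E)\propto Y e^{-(m+m_0)L_0}U(g).
$$

Here $\pi(\mathbb D_0/\mathsf E)$ has its standard lift, so it commutes with $x$. Also $e^{-tL(h)}\xi\propto\Omega\propto\pi(\mathbb D_0/\mathsf E)\xi_{\mathsf E}$. Absorbing a constant into $Y$, we get

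$$
e^{-tL(h)}xe^{-tL(h)}\xi=Ye^{-(m+m_0)L_0}v(x),\qquad v(x)=U(g)x\xi_{\mathsf E}.\tag{3.1}
$$

*Rotating the insertion.* We claim that there are maps $W_\alpha:\mathcal M(I)\to\mathcal M(J)$, bounded uniformly in $\alpha\in[0,2\pi q]$, with

$$
Ye^{(i\alpha-m_0)L_0}v(x)=W_\alpha(x)\xi.\tag{3.2}
$$

Inside the round annulus of modulus $m_0$, fix a small disc $\mathsf G$. Choose it to avoid the inner boundary and to meet the outer boundary in one arc, with matching parametrization. Weld $\mathsf E$ into the hole using $e^{i\alpha L_0}U(g)$. Lemma 3 gives an interval $J_1$, independent of $\alpha$, and bounded maps $w_\alpha:\mathcal M(I)\to\mathcal M(J_1)$ with

$$
e^{(i\alpha-m_0)L_0}v(x)=w_\alpha(x)\xi_{\mathsf G}.
$$

Since $\xi_{\mathsf G}$ is cyclic for $\mathcal M(J_1)'$,

$$
\|w_\alpha\|=\sup\big\{\|y'e^{(i\alpha-m_0)L_0}v(x)\|:\ \|x\|\le1,\ y'\in\mathcal M(J_1)',\ \|y'\xi_{\mathsf G}\|\le1\big\}.
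$$

This function of $\alpha$ is finite and lower semicontinuous. By Baire's theorem, it is bounded on some nonempty open set of angles.

Next weld a copy of $\mathsf G$, rotated by $\beta$, into the hole of $\mathbb D_{-t}/\mathsf E'$. Lemma 3 gives a bounded map $w'_\beta:\mathcal M(J_1)\to\mathcal M(J)$ with $Ye^{i\beta L_0}y\xi_{\mathsf G}=w'_\beta(y)\xi$. Finitely many translates of the open set cover $[0,2\pi q]$. Taking $W_\alpha=w'_\beta\circ w_{\alpha-\beta}$, with $\beta$ in the corresponding finite set, proves the claim.

*Fourier expansion.* Because $\xi$ is separating, (3.2) determines $W_\alpha(x)$. Together with the uniform bound, it also makes $W_\alpha(x)$ strongly continuous in $\alpha$. Set

$$
\Theta_n(x)=\frac1{2\pi q}\int_0^{2\pi q}e^{-in\alpha}W_\alpha(x)\,d\alpha\ \in\mathcal M(J).
$$

These maps are uniformly bounded. By (N1), $\Theta_n(x)\xi=e^{-m_0n}YP_nv(x)$. Thus $\Theta_n(x)$ depends only on $P_nv(x)$, and the rank of $\Theta_n$ is at most $d_n$.

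Both sides of the asserted expansion lie in $\mathcal M(J)$. They agree on $\xi$ by (3.1), so they are equal. ∎

From here through Section 5 we also assume (C), and write $d=d_N=e^S$. We say that a sequence of linear maps has *rank exponent* $\rho$ if, for some $\eta>0$ and all large $N$, it lies within $e^{-\eta N}$ in norm of a map of rank at most $e^{\rho S}$. Since $S=O(\sqrt N)$, this error remains negligible after multiplication by any power of $d$.

**Corollary 5.** *For $u,u'\ge0$, the map*

$$
x\mapsto 1(L(h)\le uN)\;x\;1(L(h)\le u'N)
$$

*on $\mathcal M(I)$ has rank exponent $\rho$ for every $\rho>\sqrt{2f_h(u+u')}$.*

*Proof.* Choose $t$ and $\nu$ with $(2f_h+t)(u+u')<\nu<\rho^2$. Truncate the expansion at $n\le\nu N$, and invert the two damping factors on the spectral subspaces. The rank is at most $e^{(\sqrt\nu+o(1))S}$. The error is at most $Ce^{t(u+u')N-m\nu N}$. ∎

## 4 Energy fluctuations

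To use Corollary 5, we need the distribution of the local energy $L(h)$ in the state $\omega_N$. Both its typical value and its tails enter.

### 4.1 Typical values

**Lemma 6.** *For every smooth real $h$, $\ \omega_N\big((L(h)/N-\langle h\rangle)^2\big)\to0$.*

*Proof.* The left side equals $(N^2d)^{-1}\sum_{n\ne0}|\hat h_n|^2\|L_nP_N\|_2^2$. By (2.4) and dominated convergence, it suffices to treat each $n$ separately.

Fix $n>0$. Cyclicity of the trace and the Virasoro relations give

$$
\|L_nP_N\|_2^2=\|L_{-n}P_{N-n}\|_2^2=\|L_nP_{N-n}\|_2^2+O(N)\,d_{N-n}.
$$

Hence $\|L_{\pm n}P_N\|_2^2\le CN\sum_{j\ge0}d_{N-j}$. Since $L_{-1}$ is injective on positive levels, $d_{N-j}\le d$. By (C), the terms with $j>\epsilon N$ sum to $o(d)$ for every $\epsilon>0$. The whole sum is therefore $o(Nd)$. ∎

### 4.2 Large deviations

**Lemma 7.** *Let $h$ be a finite sum of bumps with disjoint supports. Let $\lambda,u\in\mathbb R$ with $k=1-\lambda h>0$, and put $X=1(\lambda L(h)\ge\lambda uN)P_{\le N}$. If $\lambda u>1$, then $\|X\|\le e^{-\eta N}$ for some $\eta>0$ and all large real $N$. Otherwise,*

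$$
\|X\|_2^2\le\exp\Big[\Big(\sqrt{(1-\lambda u)\langle1/k\rangle}+o(1)\Big)S\Big].
$$

*Proof.* For small $t>0$, let $\Sigma$ be the annulus between $\mathbb D_{\lambda t}$ and the round disc of radius $e^{-t}$. For either sign of $\lambda$, (2.6) gives

$$
e^{\lambda tL(h)}e^{-tL_0}\propto\pi(\Sigma)\propto U(g_1)e^{-mL_0}U(g_2).
$$

On the cylinder, $\Sigma$ has thickness $tk(\theta)+O(t^2)$. Divide the flat line element by $k(\theta)$. The distance between the boundary curves is then $t-O(t^2)$, and the area is $2\pi t\langle1/k\rangle+O(t^2)$. By (2.5), $m\ge t/\langle1/k\rangle-O(t^2)$.

Now write

$$
X=\big[1(\lambda L(h)\ge\lambda uN)e^{-\lambda tL(h)}\big]\,\big[e^{\lambda tL(h)}e^{-tL_0}\big]\,\big[e^{tL_0}P_{\le N}\big].
$$

The norms of the outer factors have product at most $e^{t(1-\lambda u)N}$. This proves the first assertion.

For the second, take $\nu>(1-\lambda u)\langle1/k\rangle$ and truncate $e^{-mL_0}$ at level $\nu N$. For small $t$, this changes $X$ by $O(e^{-\eta N})$. So all but $\operatorname{Tr}P_{\le\nu N}$ singular values of $X$ are $O(e^{-\eta N})$. All of them are at most one, and at most $\operatorname{Tr}P_{\le N}$ are nonzero. ∎

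Taking $\lambda=1$ shows that, for every $u>1$,

$$
\|1(L(h)\ge uN)P_{\le N}\|\le e^{-\eta N}.\tag{4.1}
$$

Centre $A$ at $0$, and let $B$ be the complementary interval, so that $\mathcal M(A)'=\mathcal M^c(B)$. Define

$$
s_A(u)=\sqrt{fu},\qquad s_B(u)=\sqrt{(1-f)(1-u)},\qquad\sigma=s_A+s_B .
$$

In units of $S$, these are the Cardy entropies when $A$ holds a fraction $u$ of the energy. The function $\sigma$ is concave, with maximum $\sigma(f)=1$.

We now use a small auxiliary parameter $\epsilon$. In exponents, $o(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $\epsilon\to0$.

Let $h$ be a bump, depending on $\epsilon$, that tends to $1_A$ in measure. A direct minimization gives

$$
\inf_{\lambda<1}\,(1-\lambda u)\Big(\frac f{1-\lambda}+1-f\Big)=\sigma(u)^2 .
$$

By compactness, finitely many values of $\lambda$ attain this to any given accuracy on $[0,1]$. Lemma 7 therefore gives, uniformly in $u\in[0,1]$,

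$$
\omega_N\big(1(|L(h)/N-u|\le\epsilon)\big)\le e^{(\sigma(u)-1+o(1))S}.\tag{4.2}
$$

### 4.3 Conditioning on the energy of an interval

Choose bumps $h_A,h_B$ with disjoint supports, as follows. The bump $h_A$ is supported in $A$ and tends to $1_A$ in measure as $\epsilon\to0$. The bump $h_B$ is at least $1-\epsilon$ on an interval $B^+\supset\bar B$ of length at most $|B|+\epsilon$. For fixed $u\in(0,1)$, set

$$
Z=1(L(h_A)\ge uN),\qquad U_\tau=e^{i\tau L(\sin\theta)},\qquad Z_\tau=U_\tau ZU_\tau^* .
$$

The Möbius transformation $U_\tau$ will let us place a fluctuation at exactly the level $N$.

**Lemma 8.** *For each small $\epsilon$ there is $\tau_0>0$ with the following properties.*

*(i) For $|\tau|\le\tau_0$, the projection $Z_\tau$ lies in $\mathcal M(A)$. The map $y\mapsto P_NZ_\tau yP_N$ on $\mathcal M(A)'$ has rank exponent $2s_B(u)+o(1)$, uniformly in $\tau$.*

*(ii) If $u>f$, then for each large $N$ in the spectrum there is $|\tau|\le\tau_0$ with $\operatorname{Tr}(P_NZ_\tau)\ge e^{(\sigma(u)-o(1))S}$.*

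*Proof.* (i) For small $\tau_0$, covariance gives $Z_\tau\in\mathcal M(A)$ and $U_\tau^*yU_\tau\in\mathcal M^c(B^+)$.

Let $Q=1(L(h_B)\le(1-u+2\epsilon)N)$. The operators $L(h_A)$ and $L(h_B)$ are affiliated with commuting algebras. Hence

$$
(1-Q)Z\le1\big(L(h_A+h_B)\ge(1+2\epsilon)N\big).
$$

By (4.1), $(1-Q)ZP_{\le(1+\epsilon)N}$ is exponentially small in $N$.

For small $\tau$, the Möbius map corresponding to $e^{L_0}U_\tau^*e^{-(1+\epsilon/2)L_0}$ sends the unit disc into its interior. This operator is therefore a multiple of some $U(g_1)e^{-mL_0}U(g_2)$, with $g_1,g_2$ Möbius. It fixes $\Omega$, so it is a contraction. Thus $\|P_{>(1+\epsilon)N}U_\tau^*P_N\|\le e^{-\epsilon N/2}$.

It follows that $X=ZU_\tau^*P_N$ satisfies $X=QX+O(e^{-\eta N})$. Since $P_NZ_\tau yP_N=X^*(U_\tau^*yU_\tau)X$, Corollary 5 proves (i).

(ii) Take $u'>u$. Let $r>0$ be smooth, of mean one, and close in $L^2$ to the step function with values

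$$
\frac1{\sigma(u')}\sqrt{\frac{u'}f}\ \text{ on }A,\qquad\frac1{\sigma(u')}\sqrt{\frac{1-u'}{1-f}}\ \text{ on }B.
$$

Letting $u'$ decrease to $u$ slowly as $\epsilon\to0$, we can arrange that

$$
\langle r^2\rangle^{-1/2}=\sigma(u)+o(1),\qquad\langle r^2h_A\rangle>u\langle r^2\rangle,\qquad\langle r^2\cos\theta\rangle>0 .
$$

Choose $g$ with $g'=r$. Let $M\in N+\mathbb Z$ be nearest to $N/\langle r^2\rangle$. For large $N$ it belongs to the spectrum, and $d_M=e^{(\sigma(u)+o(1))S}$. Put $\Pi=U(g)^*P_MU(g)$.

By Lemma 6 and the transformation law, every $L(h)/N$ concentrates at $\langle r^2h\rangle/\langle r^2\rangle$ in the state $\Pi/d_M$. In particular, $Z\Pi Z/d_M-\Pi/d_M$ tends to zero in trace norm. Define

$$
\varrho_\tau=U_\tau Z\Pi ZU_\tau^*/d_M,\qquad G(\tau)=\operatorname{Tr}(P_{\le N}\varrho_\tau).
$$

We have $U_\tau^*L_0U_\tau=L(\cosh\tau\pm\sinh\tau\cos\theta)$, with a fixed sign. For small $\tau_0$, the energy at the two endpoints $\tau=\pm\tau_0$ therefore concentrates on opposite sides of $N$. So $G$ changes by at least $1/2$ on $[-\tau_0,\tau_0]$.

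The operator $\varrho_\tau$ is supported on the levels $N+\mathbb Z$. On these levels, $[L(\sin\theta),P_{\le N}]$ connects only $N$ and $N+1$, and has norm $O(N)$. By Cauchy–Schwarz,

$$
|G'(\tau)|\le CN\sqrt{\operatorname{Tr}(P_N\varrho_\tau)}.
$$

Hence $\operatorname{Tr}(P_N\varrho_\tau)\ge c/N^2$ for some $\tau$. Finally, $\varrho_\tau\le Z_\tau/d_M$. ∎

## 5 Distinguishing random eigenstates

Throughout this section, $f<1/2$. For an operator $w$ on $V_N$, let $\Xi(w)$ denote either $\langle\psi,w\phi\rangle$ or $\langle\psi,w\psi\rangle-\operatorname{Tr}w/d$. In both cases $\mathbb E|\Xi(w)|^2\le\|w\|_2^2/d^2$.

As in [3], we sum this bound over an orthonormal basis of a fixed space $\mathcal W$ of operators. With probability at least $1-N^{-2}$,

$$
|\Xi(w)|\le \frac{N\sqrt{\dim\mathcal W}}{d}\,\|w\|_2\qquad\text{for all }w\in\mathcal W.\tag{5.1}
$$

### 5.1 Trace distance

Let $h$ be a bump on the $\epsilon$-neighbourhood of $A$, with $h\ge1-\epsilon$ on $A$. Take $1/(2\epsilon)$ to be an integer. For $u_j=2\epsilon j\in[0,1]$, put

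$$
Q_j=1(u_j-\epsilon<L(h)/N\le u_j+\epsilon),\qquad p_j=\omega_N(Q_j).
$$

By (4.1) and the lower bound on $L(h)$, every $x$ in the unit ball of $\mathcal M(A)$ satisfies

$$
P_NxP_N=\sum_{i,j}w_{ij}(x)+O(e^{-\eta N}),\qquad w_{ij}(x)=P_NQ_ixQ_jP_N .
$$

Write $\bar u=(u_i+u_j)/2$. By Corollary 5, the map $w_{ij}$ has rank exponent $2s_A(\bar u)+o(1)$. Using (4.2) and the concavity of $\sigma$, we also have

$$
\frac{\|w_{ij}(x)\|_2^2}{d}\le\min(p_i,p_j)\le\sqrt{p_ip_j}\le e^{(\sigma(\bar u)-1+o(1))S}.\tag{5.2}
$$

There are two ways to bound each term. First, with probability tending to one, $\|Q_j\psi\|^2$ and $\|Q_j\phi\|^2$ are at most $Np_j$ for all $j$. This gives

$$
|\Xi(w_{ij}(x))|\le2N\sqrt{p_ip_j}.\tag{5.3}
$$

Second, (5.1) applies to the range of the low rank approximation of $w_{ij}$. Taking the better of the two bounds for each term,

$$
\frac1S\log\sup_{\|x\|\le 1}|\Xi(P_NxP_N)|\le\max_{u\in[0,1]}\min\Big(s_A+s_B,\ \tfrac32s_A+\tfrac12s_B\Big)-1+o(1).
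$$

For $u\ge1-f$, the first entry is the smaller one, and it is decreasing. For $u\le1-f$, the second entry is the smaller one. It is concave, with maximum $\frac12\sqrt{1+8f}$ at $u=9f/(1+8f)$. This point lies in $[0,1-f]$ exactly when $f\le1/4$. Otherwise the optimum is $u=1-f$.

The right side is thus $-\kappa(f)+o(1)$. This proves the upper bounds on $\|\omega_{\psi,\phi}\|$, $\|\omega_\psi-\omega_N\|$ and $T$ in Theorem 1(a).

By (2.1), $\sqrt F$ on an algebra equals $\|\omega_{\psi,\phi}\|$ on its commutant. Applying the same bound to $\mathcal M^c$ proves the first assertion of Theorem 1(b).

### 5.2 Uhlmann fidelity

**Upper bound on $1-\sqrt F$.** Let $\mu=e^{-(\gamma(f)-o(1))S}$, where the $o(1)$ may be enlarged from line to line. Note that $2s_A(1-f)=\sigma(1-f)=1-\gamma(f)$.

Let $w(x)$ be the sum of the terms $w_{ij}(x)$ with $\bar u\le1-f$. Up to a negligible error, $w$ has rank at most $d\mu$. By (5.2) and (5.3), the other terms have total Hilbert–Schmidt norm at most $\sqrt{d\mu}$, and they contribute at most $\mu$ to $\Xi$.

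For a self-adjoint contraction $x$, we have $\|P_NxP_N\|_2^2\le d\,\omega_N(x^2)$. Therefore

$$
\|w(x)\|_2\le\sqrt d\,\big(\omega_N(x^2)^{1/2}+\sqrt\mu\big).
$$

By (5.1), with probability tending to one, all such $x$ satisfy

$$
|\omega_\psi(x)-\omega_N(x)|\le\sqrt{\mu\,\omega_N(x^2)}+\mu .\tag{5.4}
$$

Let $\{e_i\}$ be a partition as in (2.1), with $a_i=\omega_\psi(e_i)$ and $b_i=\omega_N(e_i)$. Omitting the terms with $a_i+b_i=0$, put

$$
x=\sum_i\frac{a_i-b_i}{a_i+b_i}\,e_i,\qquad z=\sum_i\frac{(a_i-b_i)^2}{a_i+b_i}.
$$

The left side of (5.4) equals $z$, and $\omega_N(x^2)\le z$. Thus $z\le\sqrt{\mu z}+\mu$, which gives $z\le3\mu$.

Since $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le z$, we obtain $1-\sqrt{F(\omega_\psi\|\omega_N)}\le3\mu/2$. The same holds for $\phi$. By the triangle inequality, $1-\sqrt{F(\psi\|\phi)}\le6\mu$.

**Lower bound on $1-\sqrt F$.** Fix $u\in(1-f,1)$, so that $2s_B(u)<\sigma(u)$. Take $Z_\tau$ from Lemma 8(ii), and put $p=\omega_N(Z_\tau)$.

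The variables $\|Z_\tau\psi\|^2$ and $\|Z_\tau\phi\|^2$ have mean $p$ and variance at most $p/d$. As $pd\to\infty$, both equal $p(1+o(1))$ with probability tending to one.

For a contraction $y\in\mathcal M(A)'$, we have $\|P_NZ_\tau yP_N\|_2\le\sqrt{pd}$. Lemma 8(i) and (5.1) then give, for small $\epsilon$,

$$
\sup_y|\langle\psi,Z_\tau y\phi\rangle|\le p\,\Big(\frac{e^{(2s_B(u)+o(1))S}}{pd}\Big)^{1/2}=o(p).
$$

Since $y$ commutes with $Z_\tau$, (2.1) yields

$$
\sqrt F\le\|(1-Z_\tau)\psi\|\,\|(1-Z_\tau)\phi\|+o(p)\le1-p/2 .
$$

We have $p\ge e^{(\sigma(u)-1-o(1))S}$, and we may let $u$ decrease to $1-f$. Together with the upper bound, this proves

$$
1-\sqrt{F(\psi\|\phi)}=e^{-(\gamma(f)+o(1))S}.\tag{5.5}
$$

The statement about $1-F$ in Theorem 1(a) follows, and so does the lower bound on $T$.

### 5.3 Subsystem eigenstate thermalization

The formulation of [4] concerns all eigenstates and all off-diagonal pairs. Our bounds extend to a whole random eigenbasis.

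**Corollary 9.** *Assume (N1)–(N3) and (C), and let $f<1/2$. Let $(\psi_i)$ be a Haar random orthonormal basis of $V_N$. With probability tending to one,*

$$
\max_{i,j}\ \big\|\omega_{\psi_i,\psi_j}-\delta_{ij}\,\omega_N\big\|_{\mathcal M(A)}\le e^{-(\kappa(f)-o(1))S}.
$$

*Proof.* The functions $\|\omega_\psi-\omega_N\|$, $\|\omega_{\psi,\phi}\|$ and $|\langle\psi,\phi\rangle|$ are $2$-Lipschitz on the product of two spheres. By Section 5.1, their medians obey the stated bound. Each function exceeds its median by $Nd^{-1/2}$ with probability at most $Ce^{-cN^2}$ [23]. This excess is harmless, because $\kappa(f)<1/2$.

Gram–Schmidt turns $(\psi,\phi)$ into a pair distributed as two of the basis vectors. It moves $\phi$ by at most $2|\langle\psi,\phi\rangle|$. A union bound over the $d^2$ pairs finishes the proof. ∎

## 6 Relative entropy

By (2.2), the relative entropy measures how large an operator in the commutant must be to turn $\phi$ into $\psi$. We first bound this cost from above. Sections 6.1 and 6.2 use only (N1)–(N3).

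### 6.1 Overlap with local excitations of the vacuum

For an interval $J$ and a unit vector $\xi$, define

$$
\|\chi\|_{J,\xi}=\sup\{|\langle\chi,y\xi\rangle|:\ y\in\mathcal M(J),\ \|y\|\le1\}.
$$

For a unit vector $\chi$, this is the root fidelity of $\chi$ and $\xi$ on $\mathcal M(J)'$.

Let $p$ be the midpoint of $J$, and let $p'=p+\pi$. The translation generator $H_p=L(1-\cos(\theta-p))$ satisfies $0\le H_p\le2L_0$, and its kernel is $\mathbb C\Omega$. Let $W$ implement the Möbius dilation that fixes $p$ and $p'$ and contracts towards $p'$, normalized by $WH_pW^*=H_p/2$ and $W\Omega=\Omega$.

**Lemma 10.** *If unit vectors $\chi_k$ satisfy $\langle\chi_k,H_p\chi_k\rangle\to0$, then $\|\omega_{\chi_k}-\omega_\Omega\|\to0$ on $\mathcal M(J)'$.*

*Proof.* Let $x_k$ be a bounded sequence in $\mathcal M(J)'$ with $\omega_\Omega(x_k)=0$. We must show that $\omega_{\chi_k}(x_k)\to0$.

Transform $\chi_k$ and $x_k$ by slowly growing powers of $W$. We may then assume that $\langle\chi_k,H_p\chi_k\rangle\le1$ and $x_k\in\mathcal M^c(I_k)$, where the intervals $I_k$ shrink to $p'$.

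A weak limit point $x$ of the $x_k$ commutes with $e^{iL(h)}$ whenever $h$ vanishes near $p'$. As in [24], cut off $1-\cos(\theta-p')$ smoothly at distance $\ell$ from $p'$. The removed part $g_\ell$ satisfies

$$
\sum_n(1+|n|)^{3/2}|\hat g_\ell(n)|=O(\ell^{1/2}).
$$

By (2.4), the resulting generators converge to $H_{p'}$ on a common core. So $x$ commutes with the unitary group of $H_{p'}$, and $x\Omega\in\mathbb C\Omega$. Since $\omega_\Omega(x)=0$ and $\Omega$ is separating, $x=0$. Thus $x_k\to0$ weakly.

Take a bump $h$ around $p'$, supported away from $p$. For large $C$, the function $C(1-\cos(\theta-p))-h$ is nonnegative. Hence $L(h)\le CH_p+C'$. For $Q=1(L(h)\le E)$, it follows that $\|(1-Q)\chi_k\|^2\le C''/E$.

By Theorem 4, the map $x\mapsto QxQ$ is compact on the algebra of a small interval around $p'$. Therefore $\|Qx_kQ\|\to0$. Now let $E\to\infty$. ∎

**Proposition 11.** *There is $C=C(J)$ such that $\|\chi\|_{J,\Omega}\ge e^{-CN}$ for all $N\ge1$ and all unit vectors $\chi$ with $\langle\chi,L_0\chi\rangle\le N$.*

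*Proof.* Take a bump $h$ around $p$, supported in $J$, and a small $t>0$. By (A2) and (2.6), $\Omega$ lies in the domain of $e^{2tL(h)}$, and $\xi:=\xi_{\mathbb D_t}\propto e^{tL(h)}\Omega$.

The operator $e^{-\tau H_p}$ represents the annulus between the unit disc and a round disc tangent to it at $e^{ip}$. Fix $\tau$ so large that this inner disc lies in the open lens between $\mathbb D_t$ and $\mathbb D_0$, apart from the point of tangency.

Put $\Lambda=e^{-\tau H_p}W$, and weld a copy of $\mathbb D_t$ into the hole of its annulus. The second case of Lemma 3, with $I=J$, gives $\Lambda y\xi=w(y)\xi$ for a bounded map $w:\mathcal M(J)\to\mathcal M(J)$. Consequently,

$$
\|\Lambda^*\chi'\|_{J,\xi}\le C_0\|\chi'\|_{J,\xi}\qquad\text{for all }\chi'\in\mathcal H .\tag{6.1}
$$

We iterate this inequality. We have $(\Lambda^*)^j=W^{-j}e^{-\tau_jH_p}$, with $\tau_j\le2\tau$. By Jensen's inequality, $\|(\Lambda^*)^j\chi\|\ge e^{-4\tau N}$. Damping by $e^{-\tau_jH_p}$ cannot raise the mean of $H_p$. So the normalized vector $\chi_j\propto(\Lambda^*)^j\chi$ satisfies $\langle\chi_j,H_p\chi_j\rangle\le2^{1-j}N$.

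Since $\xi$ is cyclic, $\|\Omega\|_{J,\xi}>0$. By Lemma 10 and the continuity of the fidelity, there is a constant $c>0$ with $\|\chi_j\|_{J,\xi}\ge c$ for some $j=O(1+\log N)$. Then (6.1) gives

$$
\|\chi\|_{J,\xi}\ge c\,C_0^{-j}e^{-4\tau N}\ge e^{-CN}.
$$

It remains to replace $\xi$ by $\Omega$. The operator $y_R=e^{tL(h)}1(e^{tL(h)}\le R)$ lies in $\mathcal M(J)$ and has norm at most $R$. It satisfies

$$
\|e^{tL(h)}\Omega-y_R\Omega\|\le\|e^{2tL(h)}\Omega\|/R .
$$

Hence $\|\chi\|_{J,\xi}\le C(R\|\chi\|_{J,\Omega}+R^{-1})$. Optimizing over $R$ gives $\|\chi\|_{J,\Omega}\ge c\|\chi\|_{J,\xi}^2$. ∎

### 6.2 The cost of the Reeh–Schlieder theorem

We now prove Theorem 2. Fix an interval $J$ with $\bar J\subset A$.

Let $\|\chi\|\le1$, let $y\in\mathcal M(J)$ be a contraction, and let $\phi$ be any unit eigenvector. By (N1), the function $z\mapsto\langle\chi,z^{qL_0}y\phi\rangle$ is holomorphic and bounded by one in the unit disc. On a fixed boundary arc around $z=1$, it is bounded by $\|\chi\|_{A,\phi}$, because small rotations keep $J$ inside $A$.

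By the two-constants theorem, the function is bounded by $\|\chi\|_{A,\phi}^{\beta}$ on $|z|\le1/2$. Here $\beta>0$ depends only on the arc. Cauchy's estimate gives

$$
\|P_n\chi\|_{J,\phi}\le2^{qn}\,\|\chi\|_{A,\phi}^\beta .\tag{6.2}
$$

We use (6.2) twice. First take $n=0$, and replace $\chi$ by $y^*\chi$ for a contraction $y\in\mathcal M(A)$. Proposition 11 gives $\|\Omega\|_{J,\phi}=\|\phi\|_{J,\Omega}\ge e^{-CN}$. Therefore

$$
\|\chi\|_{A,\Omega}\le e^{CN}\|\chi\|_{A,\phi}^\beta .
$$

Next use (6.2) with $\Omega$ in place of $\phi$, and with $n$ equal to the energy of $\psi$. Apply Proposition 11 to $P_n\chi$. After enlarging $C$,

$$
|\langle\chi,\psi\rangle|\le\|P_n\chi\|\le e^{CN}\|\chi\|_{A,\phi}^{\vartheta},\qquad\vartheta=\beta^2 .
$$

By convex duality, the minimum in (1.1) equals

$$
\sup_{\|\chi\|\le1}\big(\operatorname{Re}\langle\chi,\psi\rangle-R\|\chi\|_{A,\phi}\big).
$$

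The bracket can be positive only if $\|\chi\|_{A,\phi}\le1/R$. This proves (1.1). Applied to both $\mathcal M$ and $\mathcal M^c$, it also shows that eigenvectors are cyclic and separating.

For (1.2), apply (1.1) to $\mathcal M(A)'$ with $R=t^{-1/4}$, and insert the resulting operator in (2.2). This gives

$$
K(t)\le e^{2CN}t^{\vartheta/2}+t^{1/2}\qquad(t\le1).
$$

Also choose a contraction $v\in\mathcal M(A)'$ with $\langle\psi,v\phi\rangle=\sqrt F$. Inserting $y=v/(1+t)$ gives

$$
K(t)-\frac t{1+t}\le\frac{2(1-\sqrt F)}{1+t}\qquad(t>0).
$$

In (2.3), use the first bound for $t\le e^{-C_1N}$ and the second for larger $t$. For large $C_1$, the first range contributes at most $e^{-N}$. The second contributes at most $2(1-\sqrt F)\log(1+e^{C_1N})$. This proves Theorem 2. ∎

### 6.3 The two sides of the transition

We return to random eigenvectors and assume (C).

For $f<1/2$, combine (5.5) with (1.2) and $D\ge-\log F$. This gives $D=e^{-(\gamma(f)+o(1))S}$ and completes Theorem 1(a).

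For $f>1/2$, the bound $D\le CS^2$ follows from (1.2) and (C). It remains to prove the lower bound. Here we use the full accuracy $e^{-\eta N}$ of the operator count.

Since $2s_B(f)=2(1-f)<1$, we can choose $u\in(0,f)$ with $2s_B(u)<1$. Take $\epsilon$ so small that $\langle h_A\rangle>u$ and the rank exponent in Lemma 8(i) is some $\rho<1$. By Lemma 6, $\|(1-Z)\psi\|\to0$ in probability.

Let $\mathcal W$ be the range of the low rank approximation to $y\mapsto P_NZyP_N$. The space $\mathcal W\phi$ has dimension at most $d^\rho$ and is independent of $\psi$. With probability tending to one, its distance from $\psi$ is therefore $1-o(1)$.

If $y\in\mathcal M(A)'$ and $\|y\|\le e^{\eta N/2}$, then $P_NZy\phi$ lies within $e^{-\eta N/2}$ of $\mathcal W\phi$. Hence, for all such $y$ at once,

$$
\|\psi-y\phi\|\ge\|\psi-P_NZy\phi\|-\|(1-Z)\psi\|\ge\tfrac12 .\tag{6.3}
$$

Now let $y\in\mathcal M(A)'$ be arbitrary, and put $e=1(yy^*\le1/t)$. Then $\|ey\|\le t^{-1/2}$, and

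$$
\|\psi-ey\phi\|^2=\|(1-e)\psi\|^2+\|e(\psi-y\phi)\|^2\le t\|y^*\psi\|^2+\|\psi-y\phi\|^2 .
$$

By (2.2) and (6.3), $K(t)\ge1/4$ for $t\ge e^{-\eta N}$. The integrand of (2.3) is nonnegative, so

$$
D(\psi\|\phi)\ge\int_{e^{-\eta N}}^1\Big(\frac14-t\Big)\frac{dt}t\ge\frac{\eta N}4-1\ge cS^2 .
$$

This completes the proof of Theorem 1. ∎

## 7 Discussion

In the theories considered here, the main expectation of [1] survives in the continuum: random microstates become distinguishable at half the system size. Two quantitative conclusions change.

The first is the rate below the transition. The leading contribution to the relative entropy comes from a component of the state in which $A$ holds a fraction $1-f$ of the energy. In that component, $A$ has already reached its own Page point. This agrees with the energy integral in [1], provided the deviation of its integrand from the normalization is maximized separately, rather than evaluated at the typical energy. With Cardy entropies, that deviation has exponent $\min(2s_A,s_A+s_B)-1$, whose maximum is $-\gamma(f)$.

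The second is the divergence above the transition. The complement of a large interval can steer one microstate approximately into another, but it needs operators of norm $e^{\Theta(S^2)}$. This cost takes the place of rank deficiency. The relative entropy is then set by the energy times the system size, and it is much larger than the thermodynamic entropy.

Several questions remain open. We have not treated the crossover at $f=1/2$, or the coefficient of $S^2$. The trace distance exponent $\kappa(f)$ is proved to be exact only for $f\ge1/4$. Theorem 1 concerns random vectors in a degenerate level, and it says nothing about a prescribed basis, such as one adapted to conserved charges.

Finally, the Fourier expansion in Theorem 4 uses the rationality of the spectrum. Generic holographic theories, whose scaling dimensions are irrational, are therefore not covered. Extending the operator count to them by this method would require control of (3.2) at all real angles.

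## Appendix A Properties of the annulus operators

**Property (A2).** Reparametrize each curve of a sweep by a Riemann map, chosen smoothly in $t$. This changes the annulus by diffeomorphisms at its two ends, namely those that define $\xi_{\mathsf E}$ and $\xi_{\mathsf D}$. The velocity fields now extend holomorphically to the unit disc. They involve only the $L_n$ with $n\ge-1$, which annihilate $\Omega$. The time-ordered exponential therefore fixes $\Omega$. The lift does not matter, because $e^{2\pi iL_0}$ fixes every $\xi_{\mathsf D}$.

**Property (A3).** Every curve of a sweep contains the common part of the two boundaries. After reparametrizing the intermediate curves, the sweep is stationary near the given closed arc. It then induces the standard lift. Its generators have the form $iL(g)-L(h)$, where $g$ and $h\ge0$ are real and vanish near the arc.

The time-ordered exponential is a strong limit of products of the corresponding semigroups [16, Remark 3.5]. By Trotter's formula, each semigroup is a strong limit of products of operators $e^{isL(g)}$ and $e^{-sL(h)}$. All of these lie in the stated algebra.

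**Flows of bumps.** A bump on $(a,b)$ extends holomorphically to the open square with diagonal $[a,b]$. Within this square, it vanishes faster than any power at $a$ and $b$.

For small $|t|$, the equation $\partial_t\Gamma_t=ih(\Gamma_t)$, with $\Gamma_0=\mathrm{id}$, can therefore be solved on a complex disc around each $\theta\in(a,b)$. The radius of this disc is proportional to the distance from $\theta$ to the endpoints. By Cauchy's estimates, $\Gamma_t(\theta)-\theta$ vanishes with all its derivatives at $a$ and $b$. Extending by the identity gives a smooth family of embedded curves.

A flow preserves its own generator, so $\partial_t\Gamma_t=ih(\theta)\partial_\theta\Gamma_t$. Hence (A1) gives (2.6). Over $(a,b)$, the curves are strictly ordered in $t$, and $\zeta(\Gamma_t(\theta))=\zeta(\theta)+it$ for $\zeta=\int d\theta/h$. This identifies the lens with the strip used in Theorem 4.
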